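# K-means clustering from few entries per point: a nearly tight trade-off between sparsity, accuracy and sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many coordinates of each data point must be read in order to find near-optimal k-means centers. The data are $n$ arbitrary points in the unit ball of $\mathbb R^d$, and the goal is an average cost of at most $(1+\epsilon)\mathrm{OPT}+\delta$. We count the entries read and do not limit running time. Let $L=\ln(k/\epsilon)$. Once $n$ exceeds a fixed polynomial in $kd/(\epsilon\delta)$, a two-round random sparsification succeeds with
$$O\left(\frac{kL^2}{\epsilon^2\ln n}+\frac{\sqrt k\,L}{\epsilon}\right)$$
entries per point. Conversely, every algorithm, however adaptive, needs
$$\Omega\left(\frac{k}{\epsilon^2\ln n}+\frac{\sqrt k}{\epsilon}\right)$$
entries from some point. This lower bound holds for $k\ge5$, small $\epsilon$, $d\ge k/\epsilon^2$, polynomially small $\delta$ and at least polynomially large $n$. Thus more points can compensate for sparser points, down to the square root of the $k/\epsilon^2$ bound known from feature selection, and no further.

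## 1. Introduction

K-means clustering asks for $k$ centers that minimize the average squared distance from the rows of a matrix $A\in\mathbb R^{n\times d}$ to their nearest centers. A natural way to make the problem cheaper is to discard most entries of $A$. Sinha (2018) analyzed this idea using the random sparsification of Achlioptas & McSherry (2007). He showed that $O(nk/\epsilon^9+d\log^4n)$ entries support a $(1+\epsilon)$-approximation, provided that the top $\lceil k/\epsilon\rceil$ singular values carry at most half of $\|A\|_F^2$. He asked whether the dependence on $\epsilon$ can be improved.

Other work on clustering with few numbers per point falls into three groups.

- The first group mixes coordinates before discarding any. Random projection to $O(\log(k/\epsilon)/\epsilon^2)$ dimensions preserves all clustering costs (Makarychev et al., 2019), and Pourkamali-Anaraki & Becker (2017) subsample each point after preconditioning it. These methods read every point in full.
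- The second group selects original features (Boutsidis et al., 2015). Here $O(k/\epsilon^2)$ reweighted columns suffice (Cohen et al., 2015).
- The third group treats entries as missing. The k-POD method (Chi et al., 2016) fits centers to the observed entries, but in general it does not converge to the k-means solution (Terada & Guan, 2024).

The discarded entries need never be measured or transmitted if the sparsifier does not inspect them. This is the model of learning with limited attribute observation (Ben-David & Dichterman, 1998; Cesa-Bianchi et al., 2011). In it, two entries per point suffice for principal component analysis (Gonen et al., 2016). We study the corresponding question for clustering: *how many entries of each point must be read to find $(1+\epsilon)$-optimal centers?* Our contributions are as follows, where $L=\ln(k/\epsilon)$.

- **Upper bound (Theorem 2).** Suppose that the rows lie in the unit ball and $n\ge \mathrm{poly}(kd/(\epsilon\delta))$. Then $O(kL^2/(\epsilon^2\ln n)+\sqrt kL/\epsilon)$ entries per row yield centers of cost at most $(1+\epsilon)\mathrm{OPT}+\delta$. No spectral, separation or distributional assumption is made.
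- **Lower bound (Theorem 3).** Let $k\ge5$, $\epsilon\le10^{-5}$, $d\ge k/\epsilon^2$ and $n,1/\delta\ge\mathrm{poly}(k/\epsilon)$. Then the same expression without the factors of $L$ is a lower bound for all adaptive algorithms. So the right order is about $k/\epsilon^2$ for polynomially many points, and about $\sqrt k/\epsilon$ for arbitrarily many.
- **Uniform sampling and marginals (Corollaries 1 and 2).** For exponentially large $n$, it suffices to read $O(\sqrt kL/\epsilon)$ uniformly random entries per row. Moreover, the marginals of that order of a compactly supported distribution determine the cost of every set of $k$ centers within a factor $1+\epsilon$, with no additive error.

These results are information-theoretic, and our decoder performs an exhaustive search. Unlike Sinha's algorithm, ours returns centers rather than a partition, and it allows the additive term $\delta$. The lower bound does not apply to sparsifiers that inspect all entries before choosing which to keep.

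We use several ideas from elsewhere. Our sampling probabilities are ridge leverage scores (Alaoui & Mahoney, 2015; Cohen et al., 2017). Undoing erasures by complex analysis comes from lossy population recovery (Moitra & Saks, 2013), where Polyanskiy et al. (2017) used discs tangent to the unit circle and the three-lines theorem. Lemma 1 extends that method from products of bits to oscillating products. Passing to the Fourier transform of the square root of a density is borrowed from quantum gradient estimation (Jordan, 2005), although nothing here is quantum. The lower bound modifies the dual polynomial for OR of Špalek (2008). For Boolean functions, the link between approximate degree and indistinguishable marginals is due to Bogdanov et al. (2016), and analogous trade-offs between degree and weight are known (Bogdanov & Williamson, 2017; Huang & Viola, 2022).

Section 2 defines the model and the sampling schemes. Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

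## 2. Preliminaries

### 2.1. Notation and probability basics

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B$ for the unit ball of $\mathbb R^d$. For $\zeta\le1$, the ball has a $\zeta$-net of size at most $(3/\zeta)^d$.

Besides Hoeffding's inequality, we use two standard tail bounds. A binomial variable $X$ satisfies $\Pr[X\ge x]\le2^{-x}$ when $x\ge6\,\mathbb EX$. Independent centered variables with $|X_t|\le M$ satisfy Bernstein's inequality,
$$\Pr\Big[\sum_tX_t\le-x\Big]\le\exp\Big(-\frac{x^2}{2\sum_t\mathbb EX_t^2+2Mx/3}\Big).$$

### 2.2. K-means clustering

For centers $C=(c_1,\dots,c_k)$ and a matrix $A$ with rows $a_1,\dots,a_n\in\mathbb B$, let
$$f_C(x)=\min_j\|x-c_j\|^2,\qquad \mathrm{cost}(C)=\frac1n\sum_{i=1}^nf_C(a_i),\qquad \mathrm{OPT}=\min_C\mathrm{cost}(C).$$
Replacing each row by the centroid of its cluster maps $A$ to $PA$, where $P$ is an orthogonal projection of rank at most $k$. Hence, with $\Sigma=A^\top A/n$ and eigenvalues in decreasing order,
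$$\sum_{i>k}\lambda_i(\Sigma)\le\mathrm{OPT}\le1.\tag{1}$$

An *$s$-entry algorithm* is a randomized procedure that reads entries of $A$ adaptively, at most $s$ in each row, and outputs $k$ centers. Its output $C$ is *$(\epsilon,\delta)$-optimal* if $\mathrm{cost}(C)\le(1+\epsilon)\mathrm{OPT}+\delta$.

Some additive term is needed, since a single non-zero entry can go unnoticed. It is absorbed into the relative error whenever $\delta\le\epsilon\,\mathrm{OPT}$. The budget is imposed on each row because a budget on the total would allow the algorithm to read a sample of complete rows.

### 2.3. Random matrix sparsification

#### 2.3.1. Uniform sampling scheme

In each row, draw $s$ column indices independently and uniformly, and read those entries.

#### 2.3.2. Non-uniform sampling scheme

From here through Section 4.4, assume $\epsilon\le1/100$ and $\delta\le1/8$. The scheme takes a rate $p\in(0,1]$ and a positive definite matrix $\Gamma$ such that $Q=(I+\Gamma)^{-1}$ has trace at most $2k$. Call such a matrix $\Gamma$ *admissible*. Set
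$$m=\lceil K_0L\rceil,\qquad N=\lceil2400\,km/\epsilon^2\rceil,\qquad s_0=\lceil6pN+60m/p\rceil,$$
$$\gamma=2k/N,\qquad\eta=e^{-m/25},\qquad\Lambda=20k^2N.$$
We choose the absolute constant $K_0$ large enough for the second of the inequalities
$$\gamma\le\frac{\epsilon^2}{1200\,m},\qquad\eta\Lambda\le\frac\epsilon{20}.\tag{2}$$
We use (2) without comment to absorb factors of $k$ and $N$ into $e^m$.

For each row $x$, independently, do the following.

1. Draw $i_1,\dots,i_N$ independently from the distribution $\pi_i=Q_{ii}/\operatorname{tr}Q$. Let $S$ be the $N\times d$ matrix with $(Sx)_t=x_{i_t}/\sqrt{N\pi_{i_t}}$. Nothing is read in this step.
2. Draw three independent *masks* $\Omega_1,\Omega_2,\Omega_3\subseteq[N]$. Each mask contains each $t$ independently with probability $p$.
3. For each mask of size at most $s_0$, read $x_{i_t}$ for all $t$ in that mask.

At most $3s_0$ entries of the row are read.

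Write $D(v)^2=v^\top Q^{-1}v=\|v\|^2+v^\top\Gamma v$. Every row of $SQ^{1/2}$ has squared norm $\operatorname{tr}Q/N\le\gamma$. By the Cauchy–Schwarz inequality,
$$(Sv)_t^2\le\gamma D(v)^2\quad\text{for all }v\text{ and }t.\tag{3}$$

## 3. An algorithm for k-means clustering from few entries

The algorithm first spends two entries per row on learning $\Sigma$, which determines the sampling probabilities. It then sparsifies the rows and estimates the cost of every candidate solution from the same sparse data. The estimator $\hat g_C$ is constructed in Theorem 1.

**Algorithm 1.** *Input:* access to $A$, and $k,\epsilon,\delta$.

1. In each row $a$, read $a(i)$ and $a(i')$ for independent uniform $i,i'\in[d]$. Let $\Sigma_0$ be the average over the rows of $\tfrac12d^2a(i)a(i')(e_ie_{i'}^\top+e_{i'}e_i^\top)$. Put $\hat\Sigma=\Sigma_0+\frac{2\delta}{3d}I$. If $\hat\Sigma$ is not positive definite, return arbitrary centers.
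2. Set
$$\tau=\frac1k\Big(\delta+\sum_{i>k}\lambda_i(\hat\Sigma)\Big),\qquad\Gamma=\tau\hat\Sigma^{-1},\qquad p=\max\Big\{\sqrt{m/N},\ \frac{900m}{\ln n}\Big\}.$$
3. Apply the non-uniform sampling scheme with $\Gamma$ and $p$.
4. Let $\mathcal N$ be a $\delta^2/(8d)$-net of $\mathbb B$. Return the $C\in\mathcal N^k$ that minimizes the average of $\hat g_C$ over the rows.

This $\Gamma$ is admissible, because
$$\operatorname{tr}Q=\sum_i\frac{\lambda_i(\hat\Sigma)}{\lambda_i(\hat\Sigma)+\tau}\le k+\frac1\tau\sum_{i>k}\lambda_i(\hat\Sigma)\le2k.$$
Our assumption on $n$ will ensure that $p\le1$.

## 4. Analysis of the algorithm

The entries read from a row are generally too few to identify its nearest center. We instead construct a signed estimator whose *mean* is close to the cost of the row. Its magnitude is $e^{O(m/p)}$, up to a polynomial factor, and averaging over the rows removes the fluctuation. There are three steps.

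1. Certain products of $N$ complex numbers can be estimated from a $p$ fraction of their factors.
2. The vector $Sx$ retains the cost of $x$, up to a small penalty on the centers.
3. The cost of $Sx$ can be expressed through such products, one distance scale at a time.

### 4.1. Estimating a product from a few factors

Let $\mathcal D=\{\alpha\in\mathbb C:|1-\alpha|^2\le2(1-|\alpha|^2)\}$. This disc contains $0$ and $1$. We also have
$$e^{\mathrm i\theta-u}\in\mathcal D\quad\text{for real }\theta,u\text{ with }\theta^2\le u.\tag{4}$$
Indeed, since $ue^{-u}\le1-e^{-u}$,
$$|1-e^{\mathrm i\theta-u}|^2\le(1-e^{-u})^2+\theta^2e^{-u}\le2(1-e^{-u})\le2(1-e^{-2u}).$$

**Lemma 1.** *Let $\Omega$ be a mask. There is a function $Y$ of $\Omega$ and $(\alpha_t)_{t\in\Omega}$, equal to zero when $|\Omega|>s_0$, such that for every $\alpha\in\mathcal D^N$,*
$$|Y|\le e^{28m/p},\qquad\Big|\mathbb EY-\prod_{t=1}^N\alpha_t\Big|\le e^{-6m}.$$

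*Proof.* For $\alpha_t\ne1$ put $\zeta_t=1/(1-\alpha_t)$. Then
$$\operatorname{Re}\zeta_t=\frac12+\frac{1-|\alpha_t|^2}{2|1-\alpha_t|^2}\ge\frac34.$$
Define
$$\alpha_t(z)=1-\frac1{\zeta_t+z},\qquad\beta_t(z)=1-\frac1{p(\zeta_t+z)}.$$
If $\alpha_t=1$, set both functions equal to $1$.

Recall that $|1-1/v|\le1$ if and only if $\operatorname{Re}v\ge1/2$. Hence $F(z)=\prod_t\alpha_t(z)$ is analytic and bounded by $1$ on $\operatorname{Re}z\ge-1/4$, and $F(0)=\prod_t\alpha_t$. On the line $\operatorname{Re}z=1/p$ we have $|\beta_t(z)|\le1$. Since $1-p+p\beta_t(z)=\alpha_t(z)$, we also have $F(z)=\mathbb E\prod_{t\in\Omega}\beta_t(z)$.

Define
$$Y_0=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/p}\ \prod_{t\in\Omega}\beta_t(z)\,\frac{e^{28mz}}{z(z+1)}\,dz.$$
Then $|Y_0|\le e^{28m/p}$. Its mean is the same integral with $F(z)$ in place of the product. Move the contour to $\operatorname{Re}z=-1/4$, which is allowed because the integrand is $O(|z|^{-2})$ in the strip. The pole at $0$ contributes $F(0)$, so
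$$|\mathbb EY_0-F(0)|\le\frac{e^{-7m}}{2\pi}\int_{\mathbb R}\frac{dy}{1/16+y^2}=2e^{-7m}.$$
Finally let $Y=Y_0\mathbf 1[|\Omega|\le s_0]$. This changes the mean by at most $e^{28m/p}2^{-s_0}\le e^{-7m}$. The total error is at most $3e^{-7m}\le e^{-6m}$. ∎

The truncation in the last step is why $s_0$ contains both $pN$ and $m/p$. Balancing these two terms gives $\sqrt{mN}=\Theta(\sqrt kL/\epsilon)$.

### 4.2. Relation between the costs of $x$ and $Sx$

Fix $C$ and $x$. Define
$$q_j=c_j^\top\Gamma c_j,\qquad u_j=\|S(x-c_j)\|^2+\epsilon q_j,$$
$$u_-=\min_ju_j,\qquad u_+=\min_j(u_j+2\epsilon q_j).$$
Let $\mathcal E$ be the event that
$$D(c_j-c_l)^2\le2\|S(c_j-c_l)\|^2+4(q_j+q_l)\quad\text{for all }j,l.\tag{5}$$
This event depends on $S$ and $C$ but not on $x$.

**Lemma 2.** *We have $\mathbb E\,u_+\le\min_j(\|x-c_j\|^2+3\epsilon q_j)$ and $\mathbb E[u_-\mathbf 1_{\mathcal E}]\ge(1-6\epsilon)f_C(x)$.*

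*Proof.* The first claim follows from $\mathbb E\|Sv\|^2=\|v\|^2$.

For the second claim, fix vectors $y,v$ and write $D=D(v)$. We first show that
$$\|S(y-v)\|^2\ge(1-\epsilon)\|Sy\|^2-(1+2\epsilon)\|y\|^2+\|y-v\|^2-\epsilon D^2/8\tag{6}$$
with probability at least $1-e^{-m}$, even conditionally on any one index $i_t$. This is trivial if $v=0$, so assume $v\ne0$.

Put $Y_t=(Sy)_t$, $V_t=(Sv)_t$ and
$$\phi_t=V_t^2-2Y_tV_t\,\mathbf 1\big[\epsilon|Y_t|\le2|V_t|\big].$$
When the indicator vanishes, $2|Y_tV_t|\le\epsilon Y_t^2$. Therefore
$$(Y_t-V_t)^2\ge(1-\epsilon)Y_t^2+\phi_t,\qquad\sum_t\mathbb E\phi_t\ge\|v\|^2-2\langle y,v\rangle-\epsilon\|y\|^2.$$
So (6) holds unless $\sum_t(\phi_t-\mathbb E\phi_t)<-\Delta$, where $\Delta=\epsilon D^2/8+\epsilon\|y\|^2$. By (3),
$$|\phi_t-\mathbb E\phi_t|\le\frac{10\gamma D^2}\epsilon\le\frac{80\gamma\Delta}{\epsilon^2}\le\frac\Delta2,$$
$$\sum_t\mathbb E\phi_t^2\le\gamma D^2(2\|v\|^2+8\|y\|^2)\le\frac{128\gamma\Delta^2}{\epsilon^2}.$$
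After conditioning on one index, failure requires the other centered terms to sum to less than $-\Delta/2$. By Bernstein's inequality, this has probability at most $\exp(-\epsilon^2/(1200\gamma))\le e^{-m}$.

Now let the index $*$ minimize $U_j=\|x-c_j\|^2+\epsilon q_j$, and put $y=x-c_*$. Let $\mathcal G$ be the event that (6) holds for all pairs $(y,c_j-c_*)$ and all pairs $(0,c_j-c_l)$. The latter pairs imply (5), so $\mathcal G\subseteq\mathcal E$. For every $t$ we have $\Pr[\mathcal G\mid i_t]\ge1-\epsilon$. Consequently,
$$\Pr[\mathcal G]\ge1-\epsilon,\qquad\mathbb E[\|Sy\|^2\mathbf 1_{\mathcal G}]\ge(1-\epsilon)\|y\|^2.$$

We have $U_j\ge(U_j+U_*)/2$ and $D(c_j-c_*)^2\le2(\|x-c_j\|^2+\|y\|^2+q_j+q_*)$. These give
$$U_j-\epsilon D(c_j-c_*)^2/8\ge(\tfrac12-\tfrac\epsilon4)(f_C(x)+\|y\|^2).$$
On $\mathcal G$, inequality (6) therefore yields
$$u_-\ge(1-\epsilon)\|Sy\|^2-(1+2\epsilon)\|y\|^2+(\tfrac12-\tfrac\epsilon4)(f_C(x)+\|y\|^2).$$
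Multiply by $\mathbf 1_{\mathcal G}$ and take expectations. Since $u_-\ge0$,
$$\mathbb E[u_-\mathbf 1_{\mathcal E}]\ge(\tfrac12-\epsilon)f_C(x)+(\tfrac12-5\epsilon)\|y\|^2.$$
The claim follows because $\|y\|^2\ge f_C(x)$. ∎

### 4.3. Testing one distance scale

In this subsection, $S$ is fixed and satisfies (5). Expectations of estimators are over the masks. We construct two tests for each scale $r>0$.

The first uses the decreasing cutoff
$$w(t)=\Pr[\mathrm{Bin}(2m,e^{-t})\ge m],\qquad t\ge0.$$
By Hoeffding's inequality, $w(t)\ge1-\eta$ for $t\le1/2$, and $w(t)\le\eta$ for $t\ge1$. Expanding the binomial probabilities gives
$$w(t)=\sum_{\ell=m}^{2m}w_\ell e^{-\ell t},\qquad\sum_\ell|w_\ell|\le9^m.\tag{7}$$

We apply this cutoff to a noisy choice of nearest center. Let $\xi\sim N(0,I_d)$, $\sigma^2=\epsilon^2r/(32m)$ and $z=Q^{1/2}S^\top Sx+\sigma\xi$. Let $J$ be the least index $j$ that minimizes
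$$\|Sc_j\|^2-2\langle z,Q^{-1/2}c_j\rangle+2\epsilon q_j.\tag{8}$$
Put $G_r=\mathbb E_\xi\,w(u_J/r)$. The algorithm cannot compute $z$ or $J$, but it can estimate $G_r$.

**Lemma 3.**

*(i) With probability at least $1-\eta$ over $\xi$, we have $u_J\le(1+3\epsilon)u_++\epsilon r$.*

*(ii) There is an estimator $\hat G_r$, using only the entries read for $\Omega_1$ and $\Omega_2$, such that $|\hat G_r|\le k9^me^{56m/p}$ and $|\mathbb E\hat G_r-G_r|\le\eta$ for all $x$.*

*Proof.* (i) Expression (8) equals
$$u_j+\epsilon q_j-\|Sx\|^2-2\sigma\langle\xi,Q^{-1/2}c_j\rangle.$$
Let the index $*$ attain $u_+$. With probability at least $1-ke^{-m}\ge1-\eta$, every $j$ satisfies
$$2\sigma\langle\xi,Q^{-1/2}(c_j-c_*)\rangle\le2\sigma\sqrt{2m}\,D(c_j-c_*)\le\tfrac\epsilon4\big(r+D(c_j-c_*)^2\big).$$
By (5), $D(c_j-c_*)^2\le4(u_j+u_*+q_j+q_*)$. Comparing (8) at $J$ and at $*$ gives
$$(1-\epsilon)u_J\le(1+\epsilon)u_*+2\epsilon q_*+\epsilon r/4\le(1+\epsilon)u_++\epsilon r/4.$$
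This implies (i).

(ii) By (7),
$$G_r=\sum_{j=1}^k\sum_{\ell=m}^{2m}w_\ell\,e^{-\ell\epsilon q_j/r}\,T_{j\ell},\qquad T_{j\ell}=\Pr[J=j]\,e^{-\ell\|S(x-c_j)\|^2/r}.\tag{9}$$
Fix $j$ and $\ell$. Put $y=S(x-c_j)\in\mathbb R^N$ and $b=Q^{1/2}S^\top y$. There is a Borel set $E\subseteq\mathbb R^d$, not depending on $x$, such that $J=j$ if and only if $b+\sigma\xi\in E$. Let $\varphi$ be the square root of the density of $N(0,\sigma^2I_d)$. Then
$$\Pr[J=j]=\int_E\varphi(v-b)^2\,dv.$$

The unitary Fourier transform $\hat\varphi$ is the square root of the density of $N(0,I_d/(4\sigma^2))$. Let $\mathcal H$ be the complex $L^2$ space of that Gaussian measure. The map $\mathcal U$ that sends $h$ to the inverse Fourier transform of $\hat\varphi h$ is an isometry from $\mathcal H$ to $L^2(\mathbb R^d)$. It sends the function $e^{-\mathrm i\langle\omega,b\rangle}$ to $\varphi(\cdot-b)$.

The operator $\mathcal P=\mathcal U^*\mathbf 1_E\,\mathcal U$ has norm at most $1$ and does not depend on $x$. We obtain
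$$T_{j\ell}=\langle\mathcal P\psi,\psi\rangle,\qquad\psi(\omega)=\prod_{t=1}^N\exp\Big(-\mathrm i\,(SQ^{1/2}\omega)_t\,y_t-\frac{\ell y_t^2}{2r}\Big).$$

Call $\omega$ *regular* if $(SQ^{1/2}\omega)_t^2\le m/(2r)$ for all $t$. Each of these coordinates is Gaussian with variance at most $\gamma/(4\sigma^2)$. So the irregular $\omega$ have measure at most $2Ne^{-\epsilon^2/(32\gamma)}\le e^{-12m}$.

For regular $\omega$, every factor of $\psi(\omega)$ lies in $\mathcal D$ by (4), whatever $x$ is. The $t$-th factor depends on $x$ only through $x_{i_t}$. Let $\Psi_1(\omega)$ and $\Psi_2(\omega)$ be the estimators of Lemma 1 for this product, using $\Omega_1$ and $\Omega_2$ respectively. Set both to zero for irregular $\omega$.

Since $|\psi|\le1$, the common mean of $\Psi_1$ and $\Psi_2$ is within $2e^{-6m}$ of $\psi$ in $\mathcal H$. The two masks are independent, so $\operatorname{Re}\langle\mathcal P\Psi_1,\Psi_2\rangle$ has mean within $5e^{-6m}$ of $T_{j\ell}$. Its absolute value is at most $e^{56m/p}$. Substituting these estimators into (9) defines $\hat G_r$, whose bias is at most $5k9^me^{-6m}\le\eta$. ∎

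The bias $\eta$ would be harmful at scales $r$ much larger than $u_-$. The second test has mean *exactly* zero at those scales. This is what keeps the number of entries independent of $\delta$.

**Lemma 4.** *There is an estimator $\hat Z_r$, using only the entries read for $\Omega_3$, with $|\hat Z_r|\le3ke^{28m/p}$. For all $x$, its mean $Z_r$ satisfies*
$$0\le Z_r\le1+\eta,\qquad Z_r\ge1-\eta\ \text{ if }r<4u_-,\qquad Z_r=0\ \text{ if }r\ge\Lambda u_-.$$

*Proof.* Put $\rho=\sqrt{r/\Lambda}$. For each $t$, consider the union of the $k$ intervals $[(Sc_j)_t-\rho,(Sc_j)_t+\rho]$. Its connected components have length at most $2k\rho$.

To each $j$ with $\epsilon q_j\le\rho^2$, associate the box in $\mathbb R^N$ whose $t$-th side is the component containing $(Sc_j)_t$. Let $R_1,\dots,R_h$ be the distinct boxes, so that $h\le k$. Corresponding sides of two boxes are equal or disjoint. The boxes have two further properties.

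- If $u_-\le\rho^2$, then $Sx$ lies in a box.
- If $Sx$ lies in a box, then $u_-\le4k^2N\rho^2+\rho^2\le r/4$.

The indicator $\mathbf 1[Sx\in R_a]$ is a product of $N$ bits. Let $Y_a$ be the real part of its estimator from Lemma 1, using $\Omega_3$. These bits are constant as $Sx$ ranges over a box $R_b$. Hence $\mathbb EY_a$ takes a single known value $H_{ba}$ on $R_b$.

The matrix $H$ is within $e^{-6m}$ of the identity in every entry. Since $ke^{-6m}\le1/2$, the system $H\theta=\mathbf 1$ has a solution with $\|\theta\|_\infty\le2$. Define $\hat Z_r=1-\sum_a\theta_aY_a$. Its mean is zero when $Sx$ lies in a box. Otherwise its mean is within $2ke^{-6m}\le\eta$ of $1$. ∎

### 4.4. Estimating the cost of one row

**Theorem 1.** *Let $\epsilon\le1/100$, let $\Gamma$ be admissible, let $p\in(0,1]$, and put $R=18k(1+\|\Gamma\|)$. For every $C\in\mathbb B^k$ there is a function $\hat g_C$ of $S$, the masks and the entries read, such that for every $x\in\mathbb B$ we have $|\hat g_C|\le Re^{90m/p}$ and*
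$$(1-7\epsilon)f_C(x)\le\mathbb E\hat g_C\le(1+7\epsilon)\min_j\big(\|x-c_j\|^2+3\epsilon\,c_j^\top\Gamma c_j\big).$$

*Proof.* Let $\kappa=\int_0^2(1-w(1/t))\,dt$. Then $\kappa\ge1-\eta\ge1/2$, and for every $u\ge0$,
$$\int_0^{2u}(1-w(u/r))\,dr=\kappa u.\tag{10}$$
If $\mathcal E$ fails, set $\hat g_C=0$. Otherwise set
$$\hat g_C=\frac1\kappa\int_0^R(1-\hat G_r)\hat Z_r\,dr.$$
The constructions above are Borel in $r$. The bound on $|\hat g_C|$ follows from Lemmas 3 and 4.

Fix $S$ satisfying (5), and let $g$ be the mean of $\hat g_C$ over the masks. Put $\mathcal I=\int_0^R(1-G_r)Z_r\,dr$. The two estimators in the integrand are independent, and $Z_r=0$ for $r\ge\Lambda u_-$. Hence
$$|\kappa g-\mathcal I|\le2\eta\Lambda u_-.\tag{11}$$

*Lower bound.* By (3), $u_-\le9k(1+\|\Gamma\|)=R/2$. The integrand of $\mathcal I$ is non-negative, and $G_r\le w(u_-/r)$. So (10) and Lemma 4 give $\mathcal I\ge(1-\eta)\kappa u_-$. By (2) and (11), $g\ge(1-\epsilon)u_-$.

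*Upper bound.* Put $u=(1+3\epsilon)u_+/(1-2\epsilon)$. By Lemma 3(i), with probability at least $1-\eta$ we have $u_J\le(1-2\epsilon)u+\epsilon r$. The right side is at most $u$ when $r\le2u$, and at most $r/2$ when $r>2u$. Therefore
$$1-G_r\le2\eta+\mathbf 1[r\le2u]\,(1-w(u/r)).$$
It follows that $\mathcal I\le(1+\eta)(\kappa u+2\eta\Lambda u_-)$. Using (2), (11) and $u_-\le u_+$, we get $g\le(1+7\epsilon)u_+$.

Averaging over $S$ and applying Lemma 2 completes the proof. ∎

### 4.5. Main result

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $\epsilon,\delta\in(0,1/2]$ and $n\ge(kd/(\epsilon\delta))^K$, and let the rows of $A$ lie in $\mathbb B$. Run Algorithm 1 with parameters $\epsilon/50$ and $\delta/4$. Then it reads at most*
$$K\left(\frac{k\ln^2(k/\epsilon)}{\epsilon^2\ln n}+\frac{\sqrt k\,\ln(k/\epsilon)}\epsilon\right)$$
*entries of each row, and its output is $(\epsilon,\delta)$-optimal with probability at least $9/10$.*

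*Proof.* Within the proof, $\epsilon$ and $\delta$ denote the parameters passed to the algorithm. We show that the output is $(19\epsilon,4\delta)$-optimal.

*Number of entries.* For $K$ large enough we have $p\le1$. The number of entries read per row is at most
$$2+3s_0=O\big(\sqrt{mN}+mN/\ln n\big),$$
which is of the stated order.

*First round.* The matrix $\Sigma_0$ has mean $\Sigma$. It is an average of $n$ independent terms, each with expected squared Frobenius norm at most $d^2$. By Markov's inequality, $\|\Sigma_0-\Sigma\|\le\delta/(3d)$ except with probability $9d^4/(n\delta^2)\le1/20$. Fix such an outcome. Then
$$\Sigma+\tfrac\delta{3d}I\preceq\hat\Sigma\preceq\Sigma+\tfrac\delta dI.$$
By (1), $k\tau\le\mathrm{OPT}+2\delta\le2$. It follows that $\|\Gamma\|\le6d/\delta$.

*The penalty of an optimal solution.* Take an optimal clustering, with projection $P$ and centroids $C^*\in\mathbb B^k$. The average over the rows of $c^\top\Gamma c$, where $c$ is the centroid assigned to the row, is
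$$\frac\tau n\|PA\hat\Sigma^{-1/2}\|_F^2\le\frac{\tau k}n\|A\hat\Sigma^{-1/2}\|^2\le\tau k\le\mathrm{OPT}+2\delta.$$
Round $C^*$ to $C'\in\mathcal N^k$. This changes each quantity $\|x-c\|^2+3\epsilon c^\top\Gamma c$ by at most $\delta$. Let $\hat E(C)$ denote the average of $\hat g_C$ over the rows. Theorem 1 gives
$$\mathbb E\hat E(C')\le(1+7\epsilon)\big(\mathrm{OPT}+3\epsilon(\mathrm{OPT}+2\delta)+\delta\big),$$
$$\mathbb E\hat E(C)\ge(1-7\epsilon)\,\mathrm{cost}(C)\quad\text{for all }C\in\mathcal N^k.$$

*Concentration.* By the choice of $p$, each estimator is bounded by $M=Rn^{1/10}$, where $R=O(kd/\delta)$. The rows are sampled independently. By Hoeffding's inequality, $|\hat E(C)-\mathbb E\hat E(C)|\le\delta$ for all $C\in\mathcal N^k$, except with probability
$$2(24d/\delta^2)^{kd}\exp\big(-n\delta^2/(2M^2)\big)\le1/20.$$
On this event, the output $\hat C$ satisfies
$$(1-7\epsilon)\,\mathrm{cost}(\hat C)\le\hat E(\hat C)+\delta\le\hat E(C')+\delta\le\mathbb E\hat E(C')+2\delta.$$
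Since $\epsilon\le1/100$, this gives $\mathrm{cost}(\hat C)\le(1+19\epsilon)\mathrm{OPT}+4\delta$. ∎

In the next two statements, $\epsilon,\delta\in(0,1/2]$ and $s=\lceil K\sqrt k\ln(k/\epsilon)/\epsilon\rceil$, where $K$ is a sufficiently large absolute constant. Both proofs use $p=\sqrt{m/N}$ and rescale the accuracy parameters by constants, so that $3s_0+2\le s$.

**Corollary 1.** *Suppose that the rows of $A$ lie in $\mathbb B$ and $n\ge((2d)^s/\delta)^K$. From the uniform sampling scheme with $s$ draws per row, one can compute $(\epsilon,\delta)$-optimal centers with probability at least $9/10$.*

*Proof.* Use two of the draws for Step 1. For each row, generate $S$ and the masks, and let $T$ be the set of columns that they request. Then $|T|\le s-2$, so the remaining draws cover $T$ with a known probability $\pi_T\ge d^{-s}$. Use $\hat g_C/\pi_T$ if they cover $T$, and $0$ otherwise. The mean is unchanged, and the magnitude is at most $R(2d)^{O(s)}$. The proof of Theorem 2 now applies. ∎

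**Corollary 2.** *Let $\mu,\nu$ be compactly supported distributions on $\mathbb R^d$ that have the same marginal on every set of at most $s$ coordinates. Then $\mathbb E_\mu f_C\le(1+\epsilon)\mathbb E_\nu f_C$ for every set $C$ of $k$ centers.*

*Proof.* Scale so that $C$ and both supports lie in $\mathbb B$. Let $\Pi$ be the projection onto the span of $C$. For $0<\theta\le1/d$, the matrix $\Gamma=\theta\Pi+\theta^{-1}(I-\Pi)$ is admissible, and $c_j^\top\Gamma c_j\le\theta$ for all $j$.

Apply Theorem 1 with accuracy $\epsilon'=\epsilon/50$. The bounded estimator $\hat g_C$ reads at most $s$ coordinates, chosen independently of $x$. It therefore has the same mean under $\mu$ and $\nu$. Thus
$$(1-7\epsilon')\,\mathbb E_\mu f_C\le(1+7\epsilon')(\mathbb E_\nu f_C+\theta).$$
Now let $\theta\to0$. ∎

## 5. A nearly matching lower bound

We construct two data distributions whose rows look alike on any few coordinates, but which share no near-optimal solution. Throughout this section, $k\ge5$ and $\epsilon\le10^{-5}$. Set
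$$h=\lfloor(k-1)/2\rfloor\ge2,\qquad B=\lfloor(100\epsilon)^{-2}\rfloor\ge10^6,\qquad H=hB,\qquad b=1000.$$
Then $H=\Theta(k/\epsilon^2)$ and $H+1\le k/\epsilon^2$.

### 5.1. Two distributions that look alike

**Lemma 5.** *For every integer $\ell\ge2$ there is a function $\chi$, supported on $\{0,1,2\}$ and the integers of $[b,b\ell^2]$, such that:*

*(i) $\sum_t\chi(t)g(t)=0$ for every polynomial $g$ of degree at most $\ell$;*

*(ii) $\chi(0)=1$, $-2.02\le\chi(1)\le-2$ and $1\le\chi(2)\le1.01$;*

*(iii) $\sum_{t\ge b}t^2|\chi(t)|\le53$.*

*Proof.* Let
$$V(t)=\Big(1-\frac t{2b}\Big)\prod_{i=1}^\ell\Big(1-\frac t{bi^2}\Big),\qquad U(t)=t(t-1)(t-2)V(t).$$
Define $\chi(t)=2/U'(t)$ at the $\ell+4$ simple roots of $U$, and $\chi(t)=0$ elsewhere.

Part (i) holds because the residues of $g/U$ sum to zero. For part (ii), note that $\chi(0)=1$, $\chi(1)=-2/V(1)$ and $\chi(2)=1/V(2)$, and that $1-5/b\le V\le1$ on $[0,2]$.

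For part (iii), we bound $|V'|$ from below at the roots of $V$. We have
$$\prod_{j\le\ell,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(\ell-i)!\,(\ell+i)!}{2\,(\ell!)^2}\ge\frac12,\qquad\Big|1-\frac{i^2}2\Big|\ge\frac{i^2}4.$$
These give $|V'(bi^2)|\ge1/(8b)$. At the remaining root,
$$|V'(2b)|\ge\frac1{2b}\cdot\frac12\cdot\frac79\Big(1-2\sum_{i\ge4}i^{-2}\Big)\ge\frac1{12b}.$$
At every root $t$ of $V$ we have $t(t-1)(t-2)\ge0.99t^3$, and hence $t^2|\chi(t)|\le24.3\,b/t$. The sum over these roots is at most $24.3(1/2+\pi^2/6)\le53$. ∎

Fix $\ell\ge2$ with $b\ell^2\le H$. The positive and negative parts of $\chi$ have the same total mass, which lies in $[2,2.5]$. Define a distribution $\mu$ on $\{0,1\}^H$ by drawing $t$ in proportion to the positive part of $\chi$, and then drawing a uniform vector $x$ of Hamming weight $|x|=t$. Define $\nu$ in the same way from the negative part.

By Lemma 5, the two distributions have the same mean weight $\bar t\le2$. Both satisfy $\mathbb E|x|^2\le30$.

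**Lemma 6.** *The marginals of $\mu$ and $\nu$ on any $s\le H$ coordinates are equal if $s\le\ell$. They are within total variation distance $2^{-\ell}$ if $12bs\ell\le H$.*

*Proof.* For a set $T$ of coordinates, let $\Delta_T=\mathbb E_\mu\prod_{i\in T}x_i-\mathbb E_\nu\prod_{i\in T}x_i$. Given $|x|=t$, the mean of this product is a polynomial in $t$ of degree $|T|$, with value in $[0,(t/H)^{|T|}]$. Hence $\Delta_T=0$ for $|T|\le\ell$, and $|\Delta_T|\le(b\ell^2/H)^{|T|}$ in general.

By inclusion–exclusion, the $\ell_1$ distance between the marginals is at most $\sum_T2^{|T|}|\Delta_T|$, where $T$ ranges over the subsets of the $s$ coordinates. This sum vanishes if $s\le\ell$. If $12bs\ell\le H$, it is at most
$$\sum_{j>\ell}\binom sj\Big(\frac{2b\ell^2}H\Big)^j\le\sum_{j>\ell}\Big(\frac{2ebs\ell}H\Big)^j\le2^{-\ell}.\qquad∎$$

### 5.2. Two instances with no common solution

Divide $[H]$ into $h$ blocks of size $B$. Let $v_1,\dots,v_h$ be the indicator vectors of the blocks, divided by $\sqrt B$.

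We work in $\mathbb R^{H+1}$. *Site 0* and *site 1* are the copies of $\mathbb R^H$ on which the last coordinate equals $0$ and $10\sqrt H$ respectively. The *anchors* are the copies of $v_1,\dots,v_h$ at both sites. If $k$ is even, we add one more anchor at $20\sqrt H\,e_{H+1}$. There are $k-1$ anchors in all.

The measure $\mathcal M_0$ consists of $\mu$ at site 0, $\nu$ at site 1, and a mass $W=10^5B$ at each anchor. The measure $\mathcal M_1$ is the same with $\mu$ and $\nu$ exchanged. Let $F_i(C)=\int f_C\,d\mathcal M_i$.

**Lemma 7.** *Both $\min F_0$ and $\min F_1$ are at most $5$. No set $C$ of $k$ centers satisfies $F_i(C)\le\min F_i+12\epsilon$ for both $i=0$ and $i=1$.*

*Proof.* *A site served by anchors alone.* Let $\mathrm{load}(x)$ be the largest number of ones that $x$ has in a single block. The squared distance from $x$ to the nearest anchor is
$$\alpha(x)=|x|+1-2\,\mathrm{load}(x)/\sqrt B.$$
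Given $|x|=t$, the mean load is $0$ for $t=0$ and $1$ for $t=1$. It is at most $1+1/h\le3/2$ for $t=2$, and at most $t$ in general. By Lemma 5,
$$\mathbb E_\nu\mathrm{load}-\mathbb E_\mu\mathrm{load}\ge\frac{2-1.515-0.053}{2.5}\ge\frac16.$$
Hence
$$\mathbb E_\mu\alpha-\mathbb E_\nu\alpha\ge\frac1{3\sqrt B}.\tag{12}$$

*A site with one additional center.* Measure positions from the origin of the site. An additional center at that origin brings the cost down to at most $\bar t$. No other position $z\ne0$ is much better. Indeed,
$$\alpha(x)\ge|x|-\frac{|x|^2}B,\qquad\|x-z\|^2\ge|x|-\frac{\langle x,z\rangle^2}{\|z\|^2}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[\langle x,z\rangle^2\mid|x|=t]\le t^2\|z\|^2/H$. So under either distribution, and for every $z$,
$$\mathbb E\min\{\alpha(x),\|x-z\|^2\}\ge\bar t-60/B.\tag{13}$$

*Comparing solutions.* Place centers at all anchors and at the origin of the site that carries $\mu$. This shows that $\min F_i\le F^*:=\bar t+\mathbb E_\nu\alpha\le5$.

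Suppose that $C$ is within $12\epsilon$ of optimal for both measures. Then $F_i(C)\le F^*+1/(8\sqrt B)\le6$ for both $i$. So each anchor has a center within distance $\theta=\sqrt{6/W}$. These centers are distinct, because the anchors are at least $\sqrt2$ apart.

Move these $k-1$ centers onto the anchors. By Minkowski's inequality, each $F_i$ increases by at most $2\sqrt{12}\,\theta+2\theta^2\le1/(16\sqrt B)$. Both costs are now at most $F^*+3/(16\sqrt B)$.

The one remaining center is at distance at least $5\sqrt H$ from one of the two sites. It is of no use at that site, since $\alpha\le H+1$. Consider the measure that has $\mu$ at that site. By (12) and (13), its cost is at least
$$\mathbb E_\mu\alpha+\bar t-\frac{60}B\ge F^*+\frac1{4\sqrt B}.$$
This is a contradiction. ∎

### 5.3. The lower bound

**Theorem 3.** *There are absolute constants $c,K>0$ with the following property. Let $k\ge5$, $0<\epsilon\le10^{-5}$, $d\ge k/\epsilon^2$, $\delta\le(\epsilon/k)^K$ and $n\ge(k/\epsilon)^K$. Suppose that an $s$-entry algorithm returns $(\epsilon,\delta)$-optimal centers with probability at least $2/3$ on every $n\times d$ matrix with rows in $\mathbb B$. Then*
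$$s\ge c\left(\frac k{\epsilon^2\ln n}+\frac{\sqrt k}\epsilon\right).$$

*Proof.* Fix any $\ell\ge2$ with $b\ell^2\le H$. Normalize $\mathcal M_i$ to a probability distribution, shrink its support by the factor $20\sqrt H$, and pad with zero coordinates. This gives a distribution $\mathcal P_i$ on $\mathbb B$. Its costs are those of $\mathcal M_i$ divided by
$$\Xi=400H\,(2+(k-1)W)\le(k/\epsilon)^{O(1)}.$$

*The algorithm distinguishes the two distributions.* Draw the rows of $A$ independently from $\mathcal P_i$. We may assume that the output centers lie in the unit ball of $\mathbb R^{H+1}$, since projecting them onto that ball does not increase the cost.

Take $K$ large enough that $\delta\le\epsilon/\Xi$. Apply Hoeffding's inequality on a net of that ball. For large $K$, with probability at least $0.95$, the empirical and expected costs of all sets of $k$ centers in the ball differ by at most $\epsilon/\Xi$.

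So with probability at least $0.6$, the rescaled output satisfies $F_i(C)\le\min F_i+9\epsilon$. By Lemma 7, these sets of outputs are disjoint for $i=0$ and $i=1$. The two output distributions are therefore at total variation distance at least $0.2$.

*The algorithm sees little.* Tell the algorithm, for free, which rows are anchors, which anchors they are, and the site of every other row. This information has the same distribution under $\mathcal P_0$ and $\mathcal P_1$.

Both $\mu$ and $\nu$ are invariant under permutations of the coordinates. Hence the successive answers to adaptive queries at distinct coordinates of a row are distributed as $x_1,x_2,\dots$. The whole execution can thus be simulated from the free information and the first $\min(s,H)$ bits of each non-anchor row. Let $\Delta$ be the total variation distance between $\mu$ and $\nu$ on those bits. We conclude that
$$n\Delta\ge0.2.\tag{14}$$

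*Choosing $\ell$.* First take $\ell=\lfloor\sqrt{H/b}\rfloor$. By Lemma 6 and (14), we must have $s>\ell$. Hence $s\ge\sqrt{H/b}$.

Next take $\ell=\lfloor H/(12bs)\rfloor$. The bound just proved gives $b\ell^2\le H$. Either $\ell\le1$, or Lemma 6 and (14) give $2^\ell\le5n$. In both cases $H/(12bs)\le2+\log_2(5n)$, so $s=\Omega(H/\ln n)$.

Since $H=\Theta(k/\epsilon^2)$, the two bounds together prove the theorem. ∎

With the first choice of $\ell$, the distributions $\mathcal P_0$ and $\mathcal P_1$ have identical marginals of order $\Omega(\sqrt k/\epsilon)$. By Lemma 7, their costs cannot all agree within a factor $1+\epsilon$. So for $k\ge5$ and $\epsilon\le10^{-5}$, the order in Corollary 2 is optimal up to its single logarithmic factor.

## 6. Conclusion

We studied how many entries of each point must be read to find $(\epsilon,\delta)$-optimal k-means centers. In the parameter range common to Theorems 2 and 3, the answer is
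$$\frac k{\epsilon^2\ln n}+\frac{\sqrt k}\epsilon,$$
up to a factor $O(\ln^2(k/\epsilon))$. The first term is a price in sample size: halving the number of entries per point roughly squares the number of points required. The second term is a limit of identifiability, which no number of points can overcome.

Two questions remain. (a) Can the logarithmic factors in Theorem 2 be removed? (b) Can the exhaustive search in Algorithm 1 be replaced by polynomially many calls to an ordinary k-means solver, with the same trade-off?
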